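# Belief, probability, and the cost of linear reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The belief functions on a set of $n$ points are described by $2^n-1$ linear inequalities. Descriptions of this kind underlie the complete axiom systems for belief and probability presented by Fagin and Halpern. We show that the exponent cannot be reduced. Fix $0<\eta<1$ and let $n$ be large. First, no system of $2^{(1-\eta)n}$ linear inequalities, with any number of equations and auxiliary variables, captures the plausibilities of the sets of size at most $c$ to within an error $\epsilon$, where $c$ and $\epsilon>0$ depend only on $\eta$. Second, a set function can satisfy the inclusion-exclusion inequalities for all families of up to $(1-\eta)n$ sets and still lie at a constant distance, depending only on $\eta$, from every belief function. These inequalities determine belief functions up to a vanishing error exactly when they are imposed for $n-o(n)$ sets. Third, there are valid formulas of nearly linear length that do not follow from any $2^{(1-\eta)n}$ valid linear inequalities, even when propositional and arithmetical reasoning are free. Here $n$ counts primitive propositions in the logic of probability, and atoms in the logic of belief. No complexity-theoretic assumption is used.

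*Key words:* belief function, probability logic, axiomatization, proof length, linear programming, $k$-monotone capacity.

## 1. Introduction

Much of our ability to reason about uncertainty comes from the fact that its laws are linear. A probability measure is a list of nonnegative numbers with sum 1. So is a Dempster-Shafer belief function, although its list has one entry for every nonempty set of states. In both cases, the consequences of a body of numerical information can be found by adding up inequalities.

Fagin and Halpern (1991) put this observation to work. They proved that belief functions and inner measures coincide as functions on formulas. Together with results of Fagin et al. (1990), this gave them a complete axiom system AX for belief, alongside a system AX$_{\rm MEAS}$ for probability. It also showed that satisfiability in both logics is NP-complete.

The linear descriptions behind these results are large. A belief function on $n$ points has $2^n-1$ masses, and a probability measure on $n$ primitive propositions has $2^n$ atoms. Moreover, AX contains an inclusion-exclusion axiom for every number of sets. There are three natural ways to try to economize.

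We might ask only about a few simple events, tolerate a small error, and look for a better choice of variables than the masses. We show that for every $\eta>0$ there are constants $c$ and $\epsilon>0$ such that, for large $n$, more than $2^{(1-\eta)n}$ inequalities are needed to describe the plausibilities of the sets of size at most $c$ to within $\epsilon$. The strongest earlier bounds that we know for approximate linear descriptions have the form $2^{\Omega(n)}$ (see Sect. 6). Ours brings the base of the exponential arbitrarily close to 2, which is the best possible.

We might instead keep the inclusion-exclusion inequalities, but only for families of at most $k$ sets. We show that the worst-case error tends to 0 if and only if $k/n$ tends to 1. Even $k=0.99n$ leaves an error that does not vanish.

Finally, we might choose the inequalities afresh for each conclusion that we want to draw, as a proof does. We show that there are short valid formulas for which this saves essentially nothing. The bound applies to AX$_{\rm MEAS}$, to AX, and to every system obtained from them by adding valid linear inequalities as axioms. It holds although every tautology is available in a single line. Thus, while these logics have the same decision complexity as propositional logic, their proofs carry an exponential cost that free propositional reasoning does not remove.

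All three results come from one construction. We build a distribution with some negative weights that satisfies a prescribed family of valid inequalities, but passes a test that every probability distribution fails. The main new step is a way of erasing coordinates one at a time. It shows that a distribution with a little entropy, after random recoding, is exactly a mixture of simple product distributions, almost all of which leave many coordinates free.

Section 2 reviews belief functions, and Sect. 3 gives the construction. We apply it to descriptions of belief functions in Sect. 4 and to proofs in Sect. 5. Section 6 discusses earlier work, including the ideas that we borrow, and Sect. 7 notes what remains open.

## 2. Belief functions and signed distributions

Let $S$ be a set with $n$ elements. Consider the following properties of a function $v:2^S\to\mathbb R$:

**B1.** $v(\emptyset)=0$.

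**B2.** $v(S)=1$.

**B3($k$).** For all $j\le k$ and all $A_1,\dots,A_j\subseteq S$,
$$v(A_1\cup\dots\cup A_j)\ \ge \sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}(-1)^{|I|+1}\,v\Big(\bigcap_{i\in I}A_i\Big).$$

For $k\ge2$, we call $v$ *$k$-monotone* if it has values in $[0,1]$ and satisfies B1, B2, and B3($k$). A *belief function* Bel is a function that is $k$-monotone for every $k$. Its *plausibility function* is $\mathrm{Pl}(T)=1-\mathrm{Bel}(S\setminus T)$.

A *signed distribution* on a finite set is a real function $\tau$ whose values sum to 1. We write $\tau(\beta)$ for $\sum_y\tau(y)\beta(y)$. By Möbius inversion, every $v$ satisfying B1 and B2 has the form $v(A)=\sum_{F\subseteq A}m(F)$ for a unique signed distribution $m$ on the nonempty subsets of $S$. It is a belief function exactly when $m\ge0$, and $m$ is then called its *mass function* (Shafer 1976; Fagin and Halpern 1991, proposition 3.5).

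For disjoint sets $T$ and $B$, let $m[T,B]$ be the sum of $m(F)$ over the sets $F$ that miss $T$ and contain $B$. The following criterion is due to Chateauneuf and Jaffray (1989). Its proof is short, so we include it.

**Lemma 2.1**

Suppose that $v$ satisfies B1 and B2, and let $k\ge2$. Then $v$ is $k$-monotone iff $m[T,B]\ge0$ for all disjoint $T,B$ with $|B|\le k$.

*Proof*

The conditions with $|B|\le1$ say that $v$ is nonnegative and increasing. They imply that $v$ has values in $[0,1]$. They also hold for every 2-monotone function, by B3(2) applied to disjoint sets.

Let $A=A_1\cup\dots\cup A_j$. By inclusion-exclusion, the left side of B3 minus the right side is the sum of $m(F)$ over those $F\subseteq A$ that lie in no $A_i$. For $|B|\ge2$, the family of sets $S\setminus(T\cup\{x\})$, $x\in B$, makes this sum equal to $m[T,B]$. So the conditions are necessary.

For sufficiency, order $S$, and group the sets $F$ in the sum by the tuple $(x_1,\dots,x_j)$, where $x_i=\min(F\setminus A_i)$. A nonempty group consists of exactly the sets that contain $B=\{x_1,\dots,x_j\}$ and miss
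$$T=(S\setminus A)\cup\bigcup_i\{x\notin A_i: x<x_i\}.$$
It therefore contributes $m[T,B]\ge0$. ∎

**Example 2.2**

One of $n\ge3$ suspects is guilty. A detective believes of each suspect, to degree $1/(n-1)$, that he is innocent. She gives belief 0 to the innocence of any two together. The corresponding $m$ has value $1/(n-1)$ on each set of size $n-1$, and value $-1/(n-1)$ on $S$. By lemma 2.1, her beliefs are $(n-1)$-monotone, but they do not form a belief function. Her mistake is slight, however: replacing $1/(n-1)$ by $1/n$ corrects it. The question for us is whether omitting inequalities can lead to mistakes that do not shrink as $n$ grows. ∎

It is convenient to encode sets by strings. Let $V\subseteq S$. For $T\subseteq V$ and $y\in\{0,1\}^V$, let $I_T(y)$ be 1 if $y$ is 1 throughout $T$, and 0 otherwise. Given a belief function, draw $F$ according to its mass function, and write 1 at the points of $V$ that are missing from $F$. This gives a probability distribution $\mu$ on $\{0,1\}^V$ with
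$$\mathrm{Bel}(S\setminus T)=\mu(I_T)\qquad\text{for all }T\subseteq V.\tag{1}$$

If a function $G:\{0,1\}^V\to\{0,1\}$ depends on at most $c$ bits, then
$$G=\sum_T a_TI_T,\qquad \sum_T|a_T|\le3^c,\tag{2}$$
where $T$ ranges over the subsets of those bits and the $a_T$ are integers. To see this, write the indicator of each pattern as a product of bits and complemented bits, and multiply out.

## 3. Signed distributions that pass for probabilities

Let $q$ be a prime. A *test* on $n$ bits, with parameters $(q,r,L)$, has two parts. The first is a partition of the bits into $N$ blocks, each of length $L$ or $L+1$. We write $y=(y_1,\dots,y_N)$ accordingly. The second is a nonempty list of $M\le8N$ linear equations over $\mathbb F_q$ in unknowns $z_1,\dots,z_N$. Each equation involves at least one and at most $r$ unknowns, and no $z$ satisfies more than $2M/7$ of the equations.

A *table* for a block is a function from the strings of that block to $\mathbb F_q$. A *reading* $g=(g_1,\dots,g_N)$ consists of one table for each block, and we put $g(y)=(g_1(y_1),\dots,g_N(y_N))$. Let $G_i^g(y)$ be 1 if $g(y)$ satisfies equation $i$, and 0 otherwise. This function depends on at most $c=r(L+1)$ bits. By averaging, for every reading $g$ and every probability distribution $\mu$,
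$$\mu(G_i^g)\le 2/7\quad\text{for some }i.\tag{3}$$
We say that a signed distribution $\tau$ *passes* the test under $g$ if $\tau(G_i^g)\ge1/3$ for every $i$.

Let $\rho$ be the distribution under which the $n$ bits are independent, each being 1 with probability $p$. A function $\beta\ge0$ on $\{0,1\}^n$ is *$\eta$-spread* if $\rho(y)\beta(y)\le2^{-\eta n}\rho(\beta)$ for all $y$.

**Theorem 3.1**

Let $0<p\le1/2$ and $0<\eta<1$. There are $q,r,L$ such that, for all large $n$, some test on $n$ bits with these parameters has the following property. For every family $\mathcal B$ of at most $3^n$ $\eta$-spread functions, there are a reading $g$ and a signed distribution $\sigma$ on $\{0,1\}^n$ such that

(a) $\sigma(G_i^g)=1$ for every $i$;

(b) $|\sigma(y)|\le2^{\eta n}\rho(y)$ for every $y$;

(c) $\sigma(\beta)\ge-\rho(\beta)$ for every $\beta\in\mathcal B$.

The test is fixed before $\mathcal B$ is given, which will matter in Sect. 5. To prove the theorem, we need equations that appear solvable until nearly all the unknowns have been examined. The next lemma combines the construction of Grigoriev (2001) and Schoenebeck (2008) with the use of a large field, as in Beck and Impagliazzo (2013).

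**Lemma 3.2**

Let $0<\delta<1$. There are a prime $q$ and an integer $r$ such that, for all large $N$, there are equations as in the definition of a test and a signed distribution $\nu$ on $\mathbb F_q^N$ with these properties:

1. The solutions of each single equation have total $\nu$-weight 1.
2. The marginal of $\nu$ on any set of at most $(1-\delta)N$ coordinates is nonnegative.
3. $|\nu(z)|\le q^{7N}$ for all $z$.

*Proof*

Choose a prime $q\ge2^{40/\delta}$, and then $r$ with $e^{\delta^2r/16}\ge2^{11}q$. Put $t=\lfloor\delta N/8\rfloor$, and let $|u|$ denote the number of nonzero entries of a vector $u$.

Form a random system $Ez=b$ of $8N$ equations. Each row of $E$ is a sum of $r$ independent vectors, each obtained by placing a uniform element of $\mathbb F_q$ in a uniform column. The vector $b$ is uniform and independent of $E$. The probability that some $z$ satisfies $2N$ of the equations is at most $q^N2^{8N}q^{-2N}\le2^{-N}$.

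We also want the following property:

(∗) If $t<|u|\le2t$, then $uE$ has fewer than $\delta N$ zero entries.

Fix such a $u$ and a set $C$ of at least $\delta N$ columns. The rows used by $u$ make more than $r\delta N/8$ choices of a column. Given these choices, the entries of $uE$ in the chosen columns are independent and uniform. So if at least half of $C$ is chosen, then $uE$ vanishes on $C$ with probability at most $q^{-\delta N/2}$. Otherwise, some set of at least $\delta N/2$ columns is never chosen. This has probability at most
$$2^N(1-\delta/2)^{r\delta N/8}\le2^{-10N}q^{-N}.$$
There are at most $2^{9N}q^{\delta N/4}$ pairs $(u,C)$, so (∗) fails with probability at most $2\cdot2^{-N}$. Fix a system for which (∗) holds and no $z$ satisfies $2N$ equations.

For a set $J$ of at most $(1-\delta)N$ columns, let
$$U_J=\{u: |u|\le t\text{ and }uE\text{ vanishes outside }J\}.$$
By (∗), $U_J$ is closed under addition, so it is a subspace. Consider the rows on which some member of $U_\emptyset$ is nonzero. A uniform member of $U_\emptyset$ is nonzero on each of them with probability $1-1/q$, so there are at most $2t\le N$ of them. Delete these equations. Now $M\ge7N$, so no $z$ satisfies more than $2M/7$ equations. Property (∗) still holds, and $U_\emptyset=\{0\}$. In particular, no row is zero, since $t\ge1$ for large $N$.

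Let $\omega$ be a primitive complex $q$th root of unity, and define
$$\nu(z)=q^{-N}\sum_{|u|\le t}\omega^{u\cdot(Ez-b)}.$$
This is real, since $u$ and $-u$ occur together. There are at most $q^{8N}$ terms, which gives property 3. Summing over the coordinates outside $J$ cancels every term with $u\notin U_J$. Hence the marginal on $J$ is
$$q^{-|J|}\sum_{u\in U_J}\omega^{u\cdot(Ez-b)}.$$
The sum is $|U_J|$ if the linear form $u\mapsto u\cdot(Ez-b)$ vanishes on $U_J$, and is 0 otherwise. This gives property 2, and the case $J=\emptyset$ shows that $\nu$ has total weight 1.

Finally, let $J$ be the set of unknowns of equation $i$. For large $N$ we have $|J|\le(1-\delta)N$, and the $i$th unit vector lies in $U_J$. So the marginal is 0 wherever equation $i$ fails, which gives property 1. ∎

We can now carry out the construction.

*Proof of theorem 3.1*

**The constants.** Let $\delta=\eta/12$, take $q$ and $r$ from lemma 3.2, and put $D=2q^8$. Choose $\gamma>0$ with
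$$2(4\gamma)^\delta\le\frac1{3D}.\tag{4}$$
Write $\zeta=2q\exp(-2\gamma^2L^2/q^2)$, and choose $L$ so large that $(1-p)^L\le L^{-2}$ and
$$2(q+1)L^2\,2^{-\eta L/2}\le\frac1{3D},\qquad 2(2\zeta)^\delta\le\frac{4^{-(L+1)}}{3D}.\tag{5}$$
These choices imply $\gamma<1/4$, $\zeta<1/2$, and $D\le2^{\eta L}$. For large $n$, divide the bits into $N=\lfloor n/L\rfloor$ blocks of length $L$ or $L+1$. Then $LN\le n\le(L+1)N\le2n$. Take the equations and $\nu$ from lemma 3.2. This defines the test.

**The signed distribution.** Call a table *balanced* for a distribution on its block if each of its $q$ possible values has probability between $(1-\gamma)/q$ and $(1+\gamma)/q$. If no string has probability above $L^{-2}$, then the squares of the probabilities sum to at most $L^{-2}$. By Hoeffding's (1963) inequality, a uniformly random table is then balanced with probability at least $1-\zeta$. This applies in particular to the marginal $\rho_j$ of $\rho$ on block $j$.

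Choose $g_1,\dots,g_N$ independently, with $g_j$ uniform among the tables balanced for $\rho_j$. For any fixed set $X$ of more than $L^2$ strings of block $j$,
$$\Pr[\,g_j\text{ is not balanced for the uniform distribution on }X\,]\le2\zeta.\tag{6}$$
Let $\lambda_j$ be the distribution of $g_j(y_j)$ under $\rho_j$, and define
$$H(z)=\frac{\nu(z)}{\prod_j\lambda_j(z_j)},\qquad \sigma(y)=\rho(y)\,H(g(y)).$$
The image of $\sigma$ under $g$ is $\nu$. So $\sigma$ is a signed distribution and satisfies (a). Since $\lambda_j\ge1/(2q)$, we have $|H|\le D^N\le2^{\eta n}$, which gives (b).

It remains to show that, for each nonzero $\beta\in\mathcal B$, (c) fails with probability at most $4^{-n}$ over the choice of $g$. Fix $\beta$, and let $y$ be drawn with probability $\rho(y)\beta(y)/\rho(\beta)$. No string has probability above $2^{-\eta n}$. For a given $g$, (c) says that $\mathbb E\,H(g(y))\ge-1$.

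**Erasing coordinates.** For a fixed $g$, we generate symbols $s_1,\dots,s_N\in\mathbb F_q\cup\{*\}$ in order. The *context* of step $j$ is
$$(s_1,\dots,s_{j-1},\,y_{j+1},\dots,y_N).$$
Let $P$ be the conditional distribution of $y_j$ given the context. Step $j$ has two parts.

1. Draw $\theta$ uniformly from $(0,P(y_j)]$, and let $X_j=\{x:P(x)\ge\theta\}$.
2. For $a\in\mathbb F_q$, let $R(a)$ be the fraction of $X_j$ that $g_j$ maps to $a$, divided by $\lambda_j(a)$. Put $s_j=*$ with probability $(\min R)/R(g_j(y_j))$. Otherwise, put $s_j=g_j(y_j)$.

The denominator in part 2 is positive because $y_j\in X_j$. Given the context, the pair $(y_j,\theta)$ has constant density on the region $0<\theta\le P(y_j)$. So, given the context and $\theta$, the string $y_j$ is uniform on $X_j$. Under the same conditioning, the probability that $s_j=*$ and $g_j(y_j)=a$ is therefore $\lambda_j(a)\min R$. Thus, if we replace a star at position $j$ by a fresh sample from $\lambda_j$, the result has the same distribution as $g_j(y_j)$, given the context.

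Let $Z^j$ be obtained from
$$(s_1,\dots,s_j,\ g_{j+1}(y_{j+1}),\dots,g_N(y_N))$$
by replacing all stars in this way, independently. Given the context of step $j$, the $j$th coordinates of $Z^{j-1}$ and $Z^j$ have the same distribution. In both vectors, the other coordinates are produced in the same way from the context and fresh samples alone. Hence $Z^{j-1}$ and $Z^j$ have the same distribution, and so do $Z^0=g(y)$ and $Z^N$.

If $J$ is the set of positions of $s=(s_1,\dots,s_N)$ without a star, then
$$\mathbb E[H(Z^N)\mid s]=\frac{\sum\{\nu(z): z_j=s_j\text{ for all }j\in J\}}{\prod_{j\in J}\lambda_j(s_j)}.$$
By lemma 3.2, this is nonnegative when $s$ has at least $\delta N$ stars. It is always at least $-D^N$. Therefore
$$\mathbb E\,H(g(y))\ \ge\ -D^N\Pr[s\text{ has fewer than }\delta N\text{ stars}].\tag{7}$$

**Counting the stars.** Call step $j$ *wide* if $|X_j|>L^2$. Call a wide step *good* if $g_j$ is balanced for the uniform distribution on $X_j$, and *bad* otherwise. If there are fewer than $\delta N$ stars, one of the following events occurs:

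**F1.** Fewer than $3\delta N$ steps are wide.

**F2.** At least $\delta N$ good steps produce no star.

**F3.** At least $\delta N$ steps are bad.

We bound F1 for every fixed $g$ by counting. For each step and context, rank the strings of the block by decreasing $P$, breaking ties in a fixed way. At a step that is not wide, $y_j$ has rank at most $L^2$. Suppose that we are told $s$, the set of wide steps, the string $y_j$ at each wide step, and the rank of $y_j$ at every other step. We can then recover $y_N,y_{N-1},\dots,y_1$ in this order, because each context is known by the time it is needed. So the number of strings $y$ for which F1 can occur is at most
$$(q+1)^N\,2^N\,2^{3\delta N(L+1)}L^{2N}\ \le\ \big(2(q+1)L^2\big)^N2^{\eta n/2}.$$
Each has probability at most $2^{-\eta n}$. By (5) and $n\ge LN$, we get $\Pr[\mathrm{F1}]\le(3D)^{-N}$.

At a good step, whatever has happened before, a star is produced with probability at least $((1-\gamma)/(1+\gamma))^2\ge1-4\gamma$. A union bound over sets of $\lceil\delta N\rceil$ steps, together with (4), gives
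$$\Pr[\mathrm{F2}]\le2^N(4\gamma)^{\delta N}\le(3D)^{-N}$$
for every fixed $g$.

For F3 we use the randomness of $g$. The distribution of $y$ does not depend on $g$. The first $j-1$ steps use only $g_1,\dots,g_{j-1}$, and hence so do the definitions of $P$ and $X_j$ at step $j$. We may therefore draw $g_j$ after $X_j$ has been determined. By (6), step $j$ is bad with conditional probability at most $2\zeta$, whatever has happened before. By (5), the average of $\Pr[\mathrm{F3}]$ over $g$ is at most
$$2^N(2\zeta)^{\delta N}\le4^{-n}(3D)^{-N}.$$
By Markov's inequality, $\Pr[\mathrm{F3}]\le(3D)^{-N}$ outside a set of readings of probability at most $4^{-n}$.

For all other readings, the probability in (7) is at most $3(3D)^{-N}\le D^{-N}$, so (c) holds for $\beta$. Since $3^n4^{-n}<1$, some reading works for all of $\mathcal B$. ∎

If the family is smaller, its members need not be spread.

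**Corollary 3.3**

Let $0<\eta<1$. There are $q,r,L$ such that, for all large $n$, some test on $n$ bits with these parameters has the following property. For every family of at most $2^{(1-\eta)n}$ nonnegative functions on $\{0,1\}^n$, there is a signed distribution $\tau$ that passes the test under some reading and has $\tau(\beta)\ge0$ for every $\beta$ in the family.

*Proof*

We may assume that the family is nonempty. Apply theorem 3.1, with $p=1/2$ and with $\eta/2$ in place of $\eta$, to its $(\eta/2)$-spread members. Let $\mu$ be the probability distribution obtained by picking a uniform member of the family and taking a point where that member is largest. Put $\tau=(\sigma+\rho+\mu)/3$. By (a), $\tau$ passes the test. By (c), $\tau(\beta)\ge0$ when $\beta$ is spread.

If $\beta$ is not spread, then $\max\beta>2^{(1-\eta/2)n}\rho(\beta)$. Using (b), we get
$$\mu(\beta)\ge2^{-(1-\eta)n}\max\beta\ge2^{\eta n/2}\rho(\beta)\ge|\sigma(\beta)|.$$
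So again $\tau(\beta)\ge0$. ∎

## 4. Describing belief functions

Suppose that we care only about the plausibilities of sets with at most $c$ elements. Consider a finite system of linear equations and nonstrict linear inequalities. Its variables are $x_T$, for $T\subseteq S$ with $|T|\le c$, together with any auxiliary variables. We call the system *sound* if, for every belief function on $S$, it has a solution with $x_T=\mathrm{Pl}(T)$ for all these $T$.

With the masses as auxiliary variables, we get a sound system that has $2^n-1$ inequalities and no spurious solutions. Since there are only polynomially many $x_T$, one might hope for a much smaller system, at least if some error is allowed.

**Theorem 4.1**

For every $0<\eta<1$ there are $c$ and $\epsilon>0$ such that the following holds for all large $n$. Every sound system with at most $2^{(1-\eta)n}$ inequalities has a solution such that, for every belief function on $S$,
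$$\max_{|T|\le c}|x_T-\mathrm{Pl}(T)|\ \ge\ \epsilon.$$

Theorem 4.1 does not settle the effect of truncating B3, since even B3(2) has more than $2^n$ instances. For $2\le k\le n$, let
$$\Delta(n,k)=\max_v\ \min_{\rm Bel}\ \max_{A\subseteq S}|v(A)-\mathrm{Bel}(A)|,$$
where $v$ ranges over the $k$-monotone functions on $S$.

**Theorem 4.2**

1. $\Delta(n,k)\le1-k/n$.
2. For every $0<\eta<1$ there is $\epsilon>0$ such that $\Delta(n,k)\ge\epsilon$ for all large $n$ and all $2\le k\le(1-\eta)n$.

Consequently, for any sequence with $2\le k_n\le n$, we have $\Delta(n,k_n)\to0$ iff $k_n/n\to1$.

Both lower bounds use the same translation from strings to sets. Write $S=V\cup\{o\}$, where $|V|=n-1$. For $y\in\{0,1\}^V$, let $\mathrm{Bel}_y$ put all its mass on the set consisting of $o$ and the zeros of $y$. For a signed distribution $\tau$, let $v_\tau=\sum_y\tau(y)\mathrm{Bel}_y$. Then $v_\tau$ satisfies B1 and B2, and $v_\tau(S\setminus T)=\tau(I_T)$ for all $T\subseteq V$.

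**Lemma 4.3**

Suppose that $\tau$ passes a test with parameters $(q,r,L)$ under a reading $g$, and let $c=r(L+1)$. For every belief function there is a set $T\subseteq V$ with $|T|\le c$ and
$$|v_\tau(S\setminus T)-\mathrm{Bel}(S\setminus T)|\ge3^{-c}/21.$$

*Proof*

Take $\mu$ from (1). By (3), some $i$ has $\tau(G_i^g)-\mu(G_i^g)\ge1/3-2/7=1/21$. Expanding $G_i^g$ as in (2), we find a set $T$ with $|T|\le c$ and $|\tau(I_T)-\mu(I_T)|\ge3^{-c}/21$. ∎

*Proof of theorem 4.1*

Take the test of corollary 3.3 on the bits of $V$, with $\eta/2$ in place of $\eta$. Let $c=r(L+1)$ and $\epsilon=3^{-c}/21$.

Given a sound system, choose for each $y$ a solution $x^y$, including the auxiliary variables, that represents $\mathrm{Bel}_y$. The slack of each inequality at $x^y$ is a nonnegative function of $y$. For large $n$, there are at most $2^{(1-\eta/2)(n-1)}$ of these functions. Let $\tau$ be given by the corollary, and put $x=\sum_y\tau(y)x^y$.

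The equations hold at $x$ because $\tau$ has total weight 1. The inequalities hold because a slack function $\beta$ gives slack $\tau(\beta)\ge0$ at $x$. Since $x_T=1-v_\tau(S\setminus T)$, lemma 4.3 finishes the proof. ∎

*Proof of theorem 4.2*

For part 1, let $v$ be $k$-monotone, and put $\bar v(T)=1-v(S\setminus T)$. Fix a set $R$ of size $k$. The image of $m$ under $F\mapsto F\cap R$ gives $C\subseteq R$ the weight $m[R\setminus C,C]$, which is nonnegative by lemma 2.1. Move the weight of the empty set, namely $1-\bar v(R)$, to $S$. Averaging over all $R$ of size $k$ gives a mass function whose plausibilities, for $T\ne\emptyset$, are
$$\mathrm{Pl}(T)=\mathbb E\,\bar v(T\cap R)+1-\mathbb E\,\bar v(R).$$

By B3(2), $\bar v$ is increasing and submodular, so a standard sampling estimate applies. Add the elements of $T$ one at a time, and record the increments of $\bar v$. By submodularity, $\bar v(T\cap R)$ is at least the sum of the increments that belong to elements of $R$. Hence
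$$(k/n)\,\bar v(T)\le\mathbb E\,\bar v(T\cap R)\le\bar v(T).$$
Applying this to $T$ and to $S$, we see that $\mathrm{Pl}(T)-\bar v(T)$ is the sum of a number in $[k/n-1,\,0]$ and a number in $[0,\,1-k/n]$. This proves part 1.

For part 2, let $\alpha=\eta/3$ and $n'=n-1$. For large $n$, we have $k\le(1-2\alpha)n'$. Use theorem 3.1 on the bits of $V$, with $p=4^{-1/\alpha}$ and with $p\alpha$ in place of $\eta$. For disjoint $T,B\subseteq V$ with $|B|\le k$, let $\beta_{T,B}$ be the indicator of the strings that are 1 on $T$ and 0 on $B$.

If $|T|\le\alpha n'$, at least $\alpha n'$ bits are left free. Conditional on $\beta_{T,B}=1$, no string then has $\rho$-probability above $(1-p)^{\alpha n'}\le2^{-p\alpha n'}$. So these functions are $p\alpha$-spread, and there are at most $3^{n'}$ of them. Let $\sigma$ be the signed distribution that the theorem provides for them. Let $\mu$ be uniform on $\{0,1\}^V$, and put $\tau=(\sigma+\rho+\mu)/3$. Then $\tau$ passes the test, and $\tau(\beta_{T,B})\ge0$ when $|T|\le\alpha n'$.

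If $|T|>\alpha n'$, property (b) gives
$$|\sigma(\beta_{T,B})|\le2^{n'}p^{\alpha n'}=2^{-n'}\le\mu(\beta_{T,B}),$$
so $\tau(\beta_{T,B})\ge0$ in this case too.

Now let $m$ be the signed distribution belonging to $v_\tau$, and let $T,B\subseteq S$ be disjoint, with $|B|\le k$. Then $m[T,B]$ is 0 if $o\in T$, and is $\tau(\beta_{T,B\cap V})$ otherwise. By lemma 2.1, $v_\tau$ is $k$-monotone. By lemma 4.3, its distance from every belief function is at least a positive constant that depends only on $\eta$. ∎

Every 2-monotone function is the lower envelope of a set of probability measures (Shapley 1971). Thus the function in part 2 can arise as the minimum of the opinions of a group of experts, each of whom is a perfectly coherent probabilist.

## 5. Proofs about belief and probability

We recall the language used by Fagin and Halpern. A *basic weight formula* has the form
$$a_1w(\varphi_1)+\dots+a_jw(\varphi_j)\ge b,$$
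with integer coefficients and propositional formulas $\varphi_i$. A *weight formula* is built from basic ones by Boolean connectives. We consider two interpretations.

- In the *probability case*, the structures are measurable probability structures, and $w(\varphi)$ is the probability of the set of states where $\varphi$ holds. We let $n$ be the number of primitive propositions.
- In the *belief case*, the structures are DS structures, and $w(\varphi)$ is the belief in that set. We let $n$ be the number of atoms, so that $n=2^d$ when there are $d$ primitive propositions.

By Fagin and Halpern's corollary 3.2 and theorem 3.3, the belief case also covers the interpretation of $w$ as an inner measure.

The systems AX$_{\rm MEAS}$ and AX have modus ponens as their only rule. Their axioms are propositional tautologies, facts about linear inequalities, and *weight axioms*. Each weight axiom is a single linear equation or inequality. Among those of AX is W6, the counterpart of B3 for disjunctions.

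A *valuation* assigns an arbitrary real number to every expression $w(\varphi)$. A *certificate* for a weight formula $f$ is a set $\Gamma$ of valid basic weight formulas such that every valuation satisfying $\Gamma$ satisfies $f$. Validity refers to the case under consideration. The members of $\Gamma$ may be arbitrarily long, and may mention additional primitive propositions.

Tautologies and facts about inequalities hold under all valuations, and modus ponens preserves truth under a valuation. So the weight axioms in a proof form a certificate, once each equation is split into two inequalities. A proof therefore has at least half as many lines as the smallest certificate has members. This remains true if we add any valid linear inequalities as axioms, or allow arbitrary correct reasoning about real numbers.

Expanding everything into atoms or masses gives the following upper bound.

**Proposition 5.1**

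In both cases, a valid formula $f$ with $\ell$ occurrences of $w$ has a certificate with at most $2^n+2\ell+2$ members.

*Proof*

In the probability case, assert that the weights of the $2^n$ atoms are nonnegative and sum to 1. Assert also that each $w(\varphi)$ in $f$ is the sum of the weights of the atoms that imply $\varphi$.

In the belief case, every structure induces a belief function on the set of atoms (Fagin and Halpern 1991, proof of proposition 3.4). Its mass at a nonempty set $F$ is the value of the term $\sum_{A\subseteq F}(-1)^{|F\setminus A|}w(\bigvee A)$. Assert that these terms are nonnegative and sum to 1, and that each $w(\varphi)$ in $f$ is the appropriate sum of them.

In either case, a valuation satisfying the assertions agrees with some structure on all the expressions in $f$. ∎

This is essentially optimal, even for short formulas. In measuring length, we count each primitive proposition as one symbol.

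**Theorem 5.2**

Let $0<\eta<1$. In both cases, for all large $n$ (a power of 2 in the belief case), there is a valid weight formula $f$ all of whose certificates have more than $2^{(1-\eta)n}$ members. The formula has $O(n)$ occurrences of $w$, coefficients of size $O(1)$, and length $O(n\log^2n)$. The implied constants depend only on $\eta$.

*Proof*

Split the $n$ primitive propositions (respectively, atoms) into sets $V$ and $V'$, where $|V'|=\lceil3\log_2n\rceil$. Take the test of corollary 3.3 on the bits of $V$, with $\eta/2$ in place of $\eta$. The formula will say that this test is not passed under any reading, and $V'$ will be used to name the reading.

A *label* is a pair $(j,h)$, where $h$ is a table for block $j$. There are $O(n)$ labels. For large $n$, we can assign to the labels $\kappa$ distinct sets $C_\kappa\subseteq V'$, all of size $\lfloor|V'|/2\rfloor$. We now define formulas $\varphi_T$ for $T\subseteq V$, formulas $\psi_\kappa$, and structures $K_{y,\kappa}$ for $y\in\{0,1\}^V$.

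In the probability case, $\varphi_T$ is the conjunction of the propositions in $T$. The formula $\psi_\kappa$ says that the true propositions in $V'$ are exactly those in $C_\kappa$. The structure $K_{y,\kappa}$ has one state, at which $V$ has the truth values $y$ and $\psi_\kappa$ holds.

In the belief case, $\varphi_T$ says that no atom in $T$ holds, and $\psi_\kappa$ says that no atom in $V'\setminus C_\kappa$ holds. The states of $K_{y,\kappa}$ are the atoms. All the mass is on the union of $C_\kappa$ with the set of zeros of $y$.

Any additional primitive propositions are false throughout these structures. In both cases, $K_{y,\kappa}$ gives $\varphi_T$ the weight $I_T(y)$. It gives $\psi_{\kappa'}$ weight 1 if $\kappa'=\kappa$, and weight 0 otherwise. Moreover, for an arbitrary structure there is a probability distribution $\mu$ on $\{0,1\}^V$ such that each $\varphi_T$ has weight $\mu(I_T)$. This is immediate for probability, and follows from (1) for belief.

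Let $J_i$ be the set of blocks that occur in equation $i$. The function $G_i^g$ is determined by the tuple $\mathbf h=(g_j)_{j\in J_i}$. Expand it as in (2), and put $t_{i,\mathbf h}=\sum_Ta_Tw(\varphi_T)$. Let $\xi_\kappa$ be the formula $w(\psi_\kappa)>0$. We take $f$ to be the negation of
$$\bigwedge_j\bigvee_h\xi_{(j,h)}\ \wedge\ \bigwedge_i\bigwedge_{\mathbf h}\Big(\bigwedge_{j\in J_i}\xi_{(j,h_j)}\ \Rightarrow\ 3t_{i,\mathbf h}\ge1\Big).\tag{8}$$
Each equation has boundedly many tuples $\mathbf h$, and each $\varphi_T$ or $\psi_\kappa$ that occurs has length $O(\log^2n)$. This gives the size bounds.

If (8) held in a structure, we could choose for each $j$ a table $g_j$ with $\xi_{(j,g_j)}$ true. The distribution $\mu$ of the structure would then pass the test under $g$, contrary to (3). So $f$ is valid.

Now let $\Gamma$ be any set of at most $2^{(1-\eta)n}$ valid basic weight formulas. For each member of $\Gamma$ and each label $\kappa$, the slack of that member in $K_{y,\kappa}$ is a nonnegative function of $y$. The number of these functions is $O(n)\,2^{(1-\eta)n}$, which is at most $2^{(1-\eta/2)|V|}$ for large $n$. Corollary 3.3 gives a signed distribution $\tau$ that is nonnegative on all of them and passes the test under a reading $g$. Writing $W_K(\varphi)$ for the weight of $\varphi$ in $K$, define a valuation by
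$$w(\varphi)=\frac1N\sum_{j=1}^N\sum_y\tau(y)\,W_{K_{y,(j,g_j)}}(\varphi).$$
Under this valuation, the slack of each member of $\Gamma$ is an average of $N$ nonnegative numbers. So $\Gamma$ is satisfied.

On the other hand, $\xi_\kappa$ is true exactly for the labels $(j,g_j)$, and $w(\varphi_T)=\tau(I_T)$. Hence, whenever the antecedent of an implication in (8) is true, its term has value $\tau(G_i^g)\ge1/3$. So the valuation satisfies (8), and $\Gamma$ is not a certificate for $f$. ∎

For belief over $d$ primitive propositions, the number of lines needed in the worst case is thus $2^{(1-o(1))2^d}$ or more, whichever linear axioms we choose.

The Boolean structure of $f$ is necessary here, since a single valid inequality is its own certificate. For AX itself, however, one inequality is enough.

**Corollary 5.3**

Let $0<\eta<1$. For all large $d$, with $n=2^d$, there is a basic weight formula over $d$ primitive propositions, with $O(n)$ occurrences of $w$, that is valid for belief and has the following property. Each of its proofs in AX contains an instance of W6 with more than $(1-\eta)n$ disjuncts, and hence a single line with more than $2^{(1-\eta)n}$ occurrences of $w$.

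*Proof*

Let $S$ be the set of atoms and let $k=\lfloor(1-\eta)n\rfloor$. Take the test, $g$, and $\tau$ from the proof of theorem 4.2(2). Expand $\sum_iG_i^g=\sum_Ta_TI_T$, which requires $O(n)$ terms, and let $\varphi_T$ say that no atom in $T$ holds. By (1) and the definition of a test, the inequality
$$7\sum_Ta_Tw(\varphi_T)\le2M$$
is valid.

Give each $w(\varphi)$ the value of $v_\tau$ on the set of atoms satisfying $\varphi$, treating additional propositions as false. The left side above is then at least $7M/3$, so the inequality fails. But the weights are nonnegative, agree on equivalent formulas, and have the right values at *true* and *false*. They also satisfy W6 for up to $k$ disjuncts. Thus the only axioms of AX that can fail are instances of W6 with more than $k$ disjuncts, and every proof must use one. ∎

## 6. Related work

The study of linear descriptions with auxiliary variables, through their slack functions, goes back to Yannakakis (1991). For $|T|\le2$, the numbers $\mu(I_T)$ range over the correlation polytope (Pitowsky 1991). Fiorini et al. (2015) proved that exact descriptions of this polytope are exponentially large, and Kaibel and Weltge (2015) gave the bound $1.5^n$.

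For approximation with constant error, the closest results concern constraint satisfaction. Chan et al. (2016) showed how to pass from locally consistent signed distributions, known in that literature as Sherali-Adams solutions, to lower bounds for arbitrary linear programs. We follow their overall plan: separate the spread slack functions from the concentrated ones, and choose a hard instance at random. Kothari et al. (2017), building on Göös et al. (2016), obtained bounds of the form $2^{n^{\Omega(1)}}$ by approximating the relevant distributions with mixtures of subcubes. Their encodings grow with the size of the instance. Our erasure procedure produces an exact mixture with blocks of constant length, and it applies even when only a small fraction of the entropy remains. These two features are what give the exponent $(1-\eta)n$.

A recent preprint (arXiv:2612.35578) proves bounds of the form $\exp(\Omega(m))$ for approximate formulations of systems of $m$ three-variable equations over $\mathbb F_2$. That result also covers semidefinite formulations, and its constraints have a fixed size, so our theorem does not subsume it. For linear formulations, corollary 3.3 and theorem 4.1 make the constant in the exponent arbitrarily close to optimal, at the price of constraints whose size depends on $\eta$. We know of no earlier bound of this strength for constant error.

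Several of our tools are borrowed. The sources of lemma 3.2 were given in Sect. 3. Among them, Beck and Impagliazzo (2013) used equations over large fields to prove a bound of the form $2^{(1-\eta)n}$ for regular resolution. Reading a block through a table is the indexing device of Raz and McKenzie (1999). The first part of our erasure step is slice sampling (Neal 2003).

Functions of finite monotonicity order were introduced by Choquet (1953). Montes et al. (2019) study how to approximate a given lower probability by a belief function. In combinatorial optimization, plausibility functions appear as normalized coverage functions. Devanur et al. (2013) give bounds for approximating monotone submodular functions by them, which corresponds to $k=2$ with multiplicative error. Chakrabarty and Huang (2012) construct functions that are not coverage functions, although exponentially many values must be inspected to find this out. They measure distance by the number of values or masses that are wrong. Theorem 4.2 concerns the size of the error, and locates the order at which it vanishes.

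## 7. Conclusions

We have shown that the linear machinery behind Fagin and Halpern's results is essentially as small as it can be. In the worst case, other variables do not lower the exponent, and neither do other linear axioms. The inclusion-exclusion inequalities are needed for almost every number of sets, even for an approximate characterization.

The results have limits. Our examples are obtained by random choice, and the constants deteriorate quickly as $\eta$ approaches 0. In particular, the lower bound on $\Delta(n,k)$ at $k=(1-\eta)n$ is far below the upper bound $\eta$, and we have not determined the true rate. Theorem 5.2 does not cover systems with further rules, such as substitution for primitive propositions, and it gives no lower bound on the running time of arbitrary algorithms. It would also be interesting to know whether theorem 4.1 holds, with the same exponent, for semidefinite descriptions.
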